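# Deconvolution from three replicates with an unknown error mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider panel data whose errors, given the latent value, are independent and identically distributed with mean zero. Their distribution is unknown and may depend on the latent value in any way. From three replicates with finite variance we construct an explicit estimator of the latent distribution, with no smoothing parameter to be selected. It is consistent whenever mixtures of the error mechanism are identifiable from a single measurement, although it does not use the mechanism. We prove a finite-sample risk bound that requires no identifiability condition. The same estimator attains the minimax rate over classes defined by a regular degree of ill-posedness, from linear to subexponential. On these classes neither knowledge of the mechanism nor a larger fixed number of replicates improves the rate, while two replicates do not allow consistent estimation.

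## 1. Introduction

In a deconvolution problem one wants the distribution of a quantity that is measured with error. The classical theory assumes that the error is independent of this quantity and has a known distribution; see Carroll and Hall [4] and Fan [7].

Repeated measurements make it unnecessary to know the error distribution. Suppose that we observe

$$Y_{ij}=X_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N. \tag{1.1}$$

If all variables on the right are independent and their characteristic functions have no zeros, two replicates identify both distributions up to a shift (Kotlarski [14]). Estimators were proposed by Horowitz and Markatou [11] and Li and Vuong [17]. Neumann [18] proved consistency of an estimator without a smoothing parameter, under a weak condition on the zeros. He suggested that estimation without explicit inversion should be useful in other ill-posed problems. He regarded rates in his general setting as out of reach, for lack of a description of the degree of ill-posedness. Later work obtained rates under conditions on the decay of the characteristic functions [5,6,15] or on the tails of $X_i$ [3]. All these methods use a factorization of the joint characteristic function.

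The factorization is lost when the error distribution depends on $X_i$, as it does for counts, proportions and multiplicative errors. Hu and Schennach [12] studied such models by operator methods and proposed sieve estimators under smoothness and compactness assumptions. For a latent variable with finitely many values there are identification results and estimators that leave the components unspecified [2,20,21,23]. Newman [19] recently showed that, under completeness, four replicates determine a general mixture among all conditionally i.i.d. models, and that three need not.

We study estimation in (1.1) with no model for the dependence of the errors on $X_i$. We assume that the replicates are conditionally i.i.d., unbiased and of finite variance. Three of them yield an explicit estimator with the following properties.

- Its risk is bounded in terms of how well the functions $e^{itx}$ can be written as conditional expectations $E[\psi(Y_{i1})\mid X_i=x]$ (Theorem 2.1). Thus a linear approximation problem controls the nonlinear inverse problem.
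- It is consistent under the identifiability condition needed for single measurements with a known error mechanism (Theorem 2.2).
- If exact representations exist with Sobolev norms of order $B(t)$, the risk is $O(1/T_n)$, where $T_nB(T_n)^2=\sqrt n$. For regular $B$ of at least linear and less than exponential growth, this is the minimax rate over all such models (Theorem 2.3).
- For mixtures of $k\ge2$ components from a smooth, strongly identifiable family on a compact interval, it attains the rate $n^{-1/(4k-2)}$ (Corollary 2.1). This is the optimal rate found by Heinrich and Kahn [10] and Wu and Yang [24] for a known family. Our estimator uses neither the family nor $k$.

We start from the pair of moment operators used in spectral methods for finite mixtures [2,21,23]. Those methods estimate eigenvectors, which is unstable when eigenvalues are close and impossible when the spectrum is continuous. We estimate a resolvent instead and regularize it by an imaginary shift, a classical device for self-adjoint equations. The result is a probability density, and its error is quadratic in an approximation residual. The identity behind the latter fact is familiar from Gauss quadrature [9].

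## 2. Assumptions and main results

The rows $(X_i,Y_{i1},\dots,Y_{iN})$ are i.i.d., and we omit the index $i$ for a generic row. We want to estimate the distribution $P_X$ of $X$. Unless stated otherwise, $N\ge3$.

**(A1)** Given $X=x$, the variables $Y_1,\dots,Y_N$ are independent with a common distribution $K(x,\cdot)$ that has mean $x$. Moreover, $EY_1^2\le\sigma^2<\infty$.

We call the Markov kernel $K$ the *error mechanism*. We write $K\psi(x)=\int\psi(y)K(x,dy)$ and $\mu K=\int K(x,\cdot)\,\mu(dx)$. No densities and no continuity in $x$ are assumed.

Let $\mathcal H$ be the Hilbert space of functions $\psi=c+g$, where $c\in\mathbb C$ and $g$ belongs to the Sobolev space $H^1(\mathbb R)$, with

$$\|\psi\|^2=|c|^2+\tfrac12\int\big(|g|^2+|g'|^2\big).$$

With $\kappa_y=1+e^{-|\,\cdot\,-y|}$ we have $\psi(y)=\langle\psi,\kappa_y\rangle$ and $\|\kappa_y\|^2=2$. Define self-adjoint operators of finite rank by

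$$\widetilde S\psi=\frac1{2n}\sum_{i=1}^n\big(\psi(Y_{i1})\kappa_{Y_{i2}}+\psi(Y_{i2})\kappa_{Y_{i1}}\big),\qquad
\widehat M\psi=\frac1{2n}\sum_{i=1}^nY_{i3}\big(\psi(Y_{i1})\kappa_{Y_{i2}}+\psi(Y_{i2})\kappa_{Y_{i1}}\big).$$

By (A1), their expectations $S$ and $M$ satisfy

$$\langle S\psi,\chi\rangle=E\big[K\psi(X)\overline{K\chi(X)}\big],\qquad
\langle M\psi,\chi\rangle=E\big[X\,K\psi(X)\overline{K\chi(X)}\big]. \tag{2.1}$$

Let $\widehat S$ be obtained from $\widetilde S$ by replacing its negative eigenvalues by zero. Then $\langle\widehat S1,1\rangle\ge\langle\widetilde S1,1\rangle=1$. With $\lambda=n^{-1/2}$, put

$$\widehat f_n(x)=\frac{\lambda}{\pi\langle\widehat S1,1\rangle}\Big\langle\big[(\widehat M-x\widehat S)^2+\lambda^2\big]^{-1}\widehat S1,\ \widehat S1\Big\rangle. \tag{2.2}$$

**Lemma 2.1.** *For every sample and every $\lambda>0$, the function $\widehat f_n$ is a probability density.*

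Our estimator $\widehat P_{X,n}$ is the distribution with this density. We measure its error by

$$d(P,Q)=\sup\Big\{\Big|\int u\,d(P-Q)\Big|:\ u\text{ real and Lipschitz},\ |u(x)|\le e^{-|x|},\ |u'(x)|\le e^{-|x|}\text{ a.e.}\Big\}.$$

This distance metrizes weak convergence of probability measures, and it is at most the Wasserstein distance $W_1$. Conversely, suppose that $P$ is concentrated on a compact interval $I$. If $Q_I$ arises from $Q$ by moving all outside mass to the nearest endpoint of $I$, then $W_1(P,Q_I)\le C_I\,d(P,Q)$. To see this, multiply the test function by a compactly supported Lipschitz cut-off $\zeta$ equal to one on $I$, and use $\int(1-\zeta)\,dQ=\int\zeta\,d(P-Q)$. Hence the two losses give the same minimax rates on $I$.

Write $e_t(x)=e^{itx}$ and $\|u\|_X^2=E[(1+X^2)|u(X)|^2]$.

**Theorem 2.1.** *Suppose that (A1) holds. There is an absolute constant $C$ such that, for all $n\ge1$ and $T\ge4$,*

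$$E\,d(\widehat P_{X,n},P_X)\le C(1+\sigma^2)\left\{\frac1T+\int_0^T\min_{\psi\in\mathcal H}\left[\log T\,\|e_t-K\psi\|_X^2+\frac{\|\psi\|^2}{\sqrt n\,(1+t)}\right]dt\right\}. \tag{2.3}$$

The estimator depends neither on $T$ nor on the minimizing functions. Both may therefore be chosen with full knowledge of $K$ and $P_X$.

For consistency we need an identifiability condition.

**(A2)** If $\mu$ and $\nu$ are probability measures, absolutely continuous with respect to $P_X$, and $\mu K=\nu K$, then $\mu=\nu$.

A statistician who knows $K$ and has one measurement per unit needs this condition to distinguish such distributions. For independent additive errors it holds if the zero set of their characteristic function has no interior point. In particular, it follows from the condition in [18].

We can also estimate the joint distribution of $X$ and $Y_1$. For real $\chi\in\mathcal H$, put

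$$\widehat f_{n,\chi}(x)=\frac\lambda\pi\Big\langle\big[(\widehat M-x\widehat S)^2+\lambda^2\big]^{-1}\widehat S\chi,\ \widehat S1\Big\rangle .$$

**Theorem 2.2.** *Suppose that (A1) and (A2) hold. Let $\chi\in\mathcal H$ be real and let $u$ be Lipschitz with compact support. Then, as $n\to\infty$,*

$$d(\widehat P_{X,n},P_X)\longrightarrow0\qquad\text{and}\qquad\int u(x)\widehat f_{n,\chi}(x)\,dx\longrightarrow E[u(X)\chi(Y_1)]$$

*in mean. If $\lambda=(\log(n+1)/n)^{1/2}$ is used instead, both limits hold almost surely.*

We turn to optimality. Call $B:[0,\infty)\to[1,\infty)$ a *regular degree of ill-posedness* if

$$B=1\text{ on }[0,1],\qquad B(t)\ge t,\qquad s\mapsto\log B(e^s)\text{ is convex},\qquad \log B(t)=o(t)\ \text{ as }t\to\infty .$$

Let $\mathcal M(B,L)$ consist of the pairs $(P_X,K)$ that satisfy (A1) with $\sigma=1$ and admit, for every $t\ge0$, a function $\psi_t\in\mathcal H$ with

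$$K\psi_t(X)=e^{itX}\ \text{ almost surely},\qquad\|\psi_t\|\le LB(t).$$

For independent additive errors the formal solution is $e^{ity}/\varphi_\varepsilon(t)$. Thus $B$ takes the place of the usual decay condition. As a different example, let $0\le X\le\frac12$ and $Y_j=XU_j$, with $U_j$ uniform on $[0,2]$. Then $\psi_t(y)=(1+ity/2)e^{ity/2}$ on $[0,1]$ is a solution, and $B$ is quadratic.

**Theorem 2.3.** *Let $B$ be a regular degree of ill-posedness, and define $T_n$ by $T_nB(T_n)^2=\sqrt n$. There are absolute constants $C$ and $L_0\ge1$ such that the following holds for $L\ge L_0$.*

*(i) For all $n$,*

$$\sup_{\mathcal M(B,L)}E\,d(\widehat P_{X,n},P_X)\le\frac{CL^2}{T_n}.$$

*(ii) For every fixed $N\ge3$ there is $c_N>0$ such that, for all sufficiently large $n$,*

$$\inf_{\widetilde P}\ \sup_{\mathcal M(B,L)}E\,d(\widetilde P,P_X)\ge\frac{c_N}{T_n}.$$

*Here $\widetilde P$ may use all $N$ replicates and may depend on $K$.*

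*(iii) For $N=2$, no estimator is consistent at every member of $\mathcal M(B,L)$.*

If $B(t)=t^\beta$ for $t\ge1$, with $\beta\ge1$, the rate is $n^{-1/(4\beta+2)}$. If $B(t)=t\exp(t^a-1)$, with $0<a<1$, it is $(\log n)^{-1/a}$. The single estimator (2.2) attains all these rates without a logarithmic loss.

The next result compares (2.2) with what is possible for a known mechanism. Let $I$ be a nondegenerate compact interval. For distributions with characteristic functions $\varphi_Q$ and $\varphi_{Q'}$, put

$$\varrho(Q,Q')^2=\int\frac{|\varphi_Q(t)-\varphi_{Q'}(t)|^2}{\pi(1+t^2)}\,dt .$$

The modulus of continuity of the linear problem with known $K$ is

$$\omega(\delta)=\sup\{W_1(\mu,\nu):\ \mu,\nu\text{ distributions on }I,\ \varrho(\mu K,\nu K)\le\delta\}.$$

**Corollary 2.1.** *Suppose that (A1) holds, that $P_X(I)=1$, and that $\int y^2K(x,dy)\le\sigma^2$ for $x\in I$. The following bounds hold with constants that do not depend on $P_X$ or $n$.*

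*(i) For every mechanism, with $\omega_n=\omega(n^{-1/4})$,*

$$E\,d(\widehat P_{X,n},P_X)\le C\,\omega_n^{1/2}\log(e+1/\omega_n).$$

*(ii) Let $k\ge2$ and let $P_X$ have at most $k$ support points. Suppose that $K(x,dy)=f(x,y)\,\nu(dy)$, where $x\mapsto f(x,\cdot)$ is $k-1$ times continuously differentiable from $I$ into $L^1(\nu)$. Suppose also that, for distinct $x_1,\dots,x_k\in I$, the functions $\partial_x^jf(x_l,\cdot)$, $0\le j<k$, $1\le l\le k$, are linearly independent. Then*

$$E\,d(\widehat P_{X,n},P_X)\le C\,n^{-1/(4k-2)}.$$

*(iii) Let $I=[-1,1]$ and let the errors be independent of $X$. Then, for $n\ge16$ and whatever the zeros of $\varphi_\varepsilon$,*

$$E\,d(\widehat P_{X,n},P_X)\le C\,\frac{\log\log n}{\log n}.$$

By (i), the rate is polynomial whenever the linear problem has a polynomial modulus. The condition in (ii) is a form of strong identifiability. It holds for the normal location family, and for the Poisson family if $I\subset(0,\infty)$. The rates in (ii) and (iii) cannot be improved even for known normal errors [10,24]. Replicates do not change this, since their average is then sufficient.

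**Remark 1.** (i) *Computation.* The operators $\widehat S$ and $\widehat M$ act on the span of the functions $\kappa_{Y_{i1}},\kappa_{Y_{i2}}$, which has dimension at most $2n$. After one eigendecomposition, each value $\widehat f_n(x)$ requires the solution of a linear system of that size.

(ii) *More replicates.* The proofs of Theorems 2.1 and 2.2 use only that $\mathcal H$ is a separable Hilbert space with a real reproducing kernel, that $\|\kappa_y\|^2\le2$ and $\|1\|=1$, and that $\mathcal H$ separates finite measures. We may therefore replace $Y_1$ and $Y_2$ by two blocks of $r$ replicates, with the kernel $1+\exp(-\sum_l|y_l-y_l'|)$. Hence $2r+1$ replicates give consistency whenever (A2) holds for a block of length $r$. This number cannot be reduced. For Bernoulli measurements every $P_X$ with $r+1$ support points satisfies the block condition, and two such distributions can share their first $2r$ moments.

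(iii) *Limitations.* Unlike [18], we need a second moment and do not treat centering at the median. We estimate $P_X$ in a weak metric and make no claim about $\widehat f_n$ as a density estimator. The bound (2.3) charges $\psi$ its Sobolev norm, which can be much larger than the standard deviation of $\psi(Y_1)$. For a particular mechanism, such as additive Laplace errors, a specialized estimator can therefore converge faster than our bound. Theorem 2.3 asserts optimality over the classes $\mathcal M(B,L)$. Finally, (2.3) depends on the unknown model and does not provide confidence sets.

## 3. Proofs

Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line. We use the symmetric bilinear form $(\psi,\chi)=\langle\psi,\bar\chi\rangle$. The operators $S,M,\widehat S,\widehat M$ are self-adjoint and commute with complex conjugation, so they are symmetric for this form.

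For real $\chi\in\mathcal H$ and $z=x+iv$, put

$$A=A(z)=\widehat M-z\widehat S-i\lambda,\qquad b=\widehat S\chi,\qquad\widehat m_\chi(z)=(A^{-1}b,b).$$

Let $\widehat\mu_\chi$ be the measure with density

$$\widehat g_\chi(x)=\frac\lambda\pi\big\langle[(\widehat M-x\widehat S)^2+\lambda^2]^{-1}b,b\big\rangle\ge0 .$$

Its population counterpart is $\mu_\chi(dx)=(K\chi(x))^2P_X(dx)$, with Stieltjes transform $m_\chi(z)=\int(y-z)^{-1}\mu_\chi(dy)$. Note that $\mu_1=P_X$.

**Proof of Lemma 2.1.** We show that $\widehat\mu_\chi$ has Stieltjes transform $\widehat m_\chi$ and total mass $\langle\widehat S\chi,\chi\rangle$. The lemma is the case $\chi=1$.

For $v\ge0$ and $\xi\in\mathcal H$,

$$-\operatorname{Im}\langle A\xi,\xi\rangle=v\langle\widehat S\xi,\xi\rangle+\lambda\|\xi\|^2\ge\lambda\|\xi\|^2. \tag{3.1}$$

Thus $A$ is invertible with $\|A^{-1}\|\le1/\lambda$, and $\widehat m_\chi$ is holomorphic on a neighbourhood of the closed upper half-plane. On the real axis, $\operatorname{Im}\widehat m_\chi=\pi\widehat g_\chi$.

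With $c=(\widehat M-i\lambda)\chi$ we have $A\chi=c-zb$. Therefore $A^{-1}b=(A^{-1}c-\chi)/z=O(|z|^{-1})$, and

$$\widehat m_\chi(z)=\frac{(c,A^{-1}b)-(\chi,b)}{z}=-\frac{\langle\widehat S\chi,\chi\rangle}{z}+O(|z|^{-2}).$$

For $\operatorname{Im}z>0$, Cauchy's formula gives

$$\int\frac{\widehat m_\chi(y)}{y-z}\,dy=2\pi i\,\widehat m_\chi(z),\qquad\int\frac{\widehat m_\chi(y)}{y-\bar z}\,dy=0 .$$

Subtracting the conjugate of the second identity from the first yields $\widehat m_\chi(z)=\int(y-z)^{-1}\widehat g_\chi(y)\,dy$. By monotone convergence, the total mass is $\lim_{v\to\infty}v\operatorname{Im}\widehat m_\chi(iv)=\langle\widehat S\chi,\chi\rangle$. $\square$

The proof of Theorem 2.1 rests on two deterministic lemmas. Using operator norms, put

$$\Delta=\|\widehat S-S\|+\|\widehat M-M\|,\qquad\Gamma=1+\Delta/\lambda .$$

**Lemma 3.1.** *Let $\chi\in\mathcal H$ be real with $\|\chi\|\le1$, and let $z=x+iv$ with $0<v\le1$. For $\psi\in\mathcal H$, put $\rho=K\chi(X)-(X-z)K\psi(X)$. Then*

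$$|\widehat m_\chi(z)-m_\chi(z)|\le C\,\Gamma^2\Big\{\frac{E|\rho|^2}{v}+\lambda(1+x^2)(1+\|\psi\|^2)\Big\}.$$

**Proof.** Put $r=b-A\psi$. Expanding the last term in each line, and using (2.1) in the second, gives

$$\begin{aligned}
\widehat m_\chi(z)&=2(b,\psi)-(A\psi,\psi)+(A^{-1}r,r),\\
m_\chi(z)&=2(S\chi,\psi)-((M-zS)\psi,\psi)+E\frac{\rho^2}{X-z}.
\end{aligned}$$

We have

$$\|b-S\chi\|\le\lambda\Gamma,\qquad\|A-(M-zS)\|\le(1+|z|)\lambda\Gamma. \tag{3.2}$$

Hence the contributions of the first two terms differ by at most $C\lambda\Gamma(1+|z|)(1+\|\psi\|^2)$. The last term in the second line has modulus at most $E|\rho|^2/v$. It remains to bound $(A^{-1}r,r)$.

Write $r=r_0+r_1$, where $r_0=S\chi-(M-zS)\psi$. By (2.1) and (3.2),

$$(r_0,\xi)=E[\rho\,K\xi(X)]\quad(\xi\in\mathcal H),\qquad\|r_1\|\le\lambda\Gamma(1+|z|)(1+\|\psi\|).$$

Now take $\xi=A^{-1}r$ and define $q\ge0$ by $q^2=v\langle\widehat S\xi,\xi\rangle+\lambda\|\xi\|^2$. Then

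$$E|K\xi(X)|^2=\langle S\xi,\xi\rangle\le\langle\widehat S\xi,\xi\rangle+\Delta\|\xi\|^2\le\Gamma q^2/v .$$

By the Cauchy–Schwarz inequality, both $|(r,\xi)|$ and $|\langle r,\xi\rangle|$ are at most $Rq$, where

$$R=\big(\Gamma E|\rho|^2/v\big)^{1/2}+\lambda^{-1/2}\|r_1\| .$$

On the other hand, (3.1) gives $q^2\le|\langle r,\xi\rangle|$. Thus $q\le R$ and $|(A^{-1}r,r)|\le R^2$, which is a bound of the required form. $\square$

The second lemma is a smoothing inequality of the kind used for random matrices; compare Bai [1].

**Lemma 3.2.** *Let $\mu,\nu$ be finite measures, and let $G$ be the difference of their Stieltjes transforms. For $0<h\le\frac14$,*

$$d(\mu,\nu)\le Ch\big(\mu(\mathbb R)+\nu(\mathbb R)\big)+C\int_h^1\!\!\int e^{-|x|}\,|G(x+iv)|\,dx\,dv .$$

**Proof.** Put $a=\mu(\mathbb R)+\nu(\mathbb R)$, and denote the inner integral by $D(v)$. Let $u$ be a test function in the definition of $d$. Convolution with a smooth kernel supported in $[-h,h]$ gives a real function $g$ with

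$$\|u-g\|_\infty\le h,\qquad |g(x)|+|g'(x)|+h|g''(x)|\le Ce^{-|x|}.$$

Put $J(v)=\operatorname{Im}\int g(x)G(x+iv)\,dx$. Since $\pi^{-1}\operatorname{Im}G$ is the Poisson integral of $\mu-\nu$, we have

$$J(0+)=\pi\int g\,d(\mu-\nu),\qquad\int|\operatorname{Im}G(x+iv)|\,dx\le\pi a .$$

The relation $\partial_vG=i\partial_xG$ and integration by parts show that

$$|J(v)|+|J'(v)|\le CD(v),\qquad|J''(v)|=\Big|\int g''(x)\operatorname{Im}G(x+iv)\,dx\Big|\le Ca/h .$$

For $s\in[h,2h]$ and $s'\in[\frac12,1]$, Taylor's formula now yields

$$|J(0+)|\le|J(s)|+s|J'(s)|+Cah\le C\Big\{D(s')+\int_h^1D(v)\,dv+hD(s)+ah\Big\}.$$

Averaging over $s$ and $s'$ proves the lemma. $\square$

**Proof of Theorem 2.1.** Let $0<\lambda\le1$ and $T\ge4$, and let $\chi$ be real with $\|\chi\|\le1$. We first prove that, for every sample,

$$d(\widehat\mu_\chi,\mu_\chi)\le C\,\Gamma^2\left\{\frac1T+\lambda+\int_0^T\min_{\psi\in\mathcal H}\left[\log T\,\|e_tK\chi-K\psi\|_X^2+\frac{\lambda\|\psi\|^2}{1+t}\right]dt\right\}. \tag{3.3}$$

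The operator $K$ is bounded from $\mathcal H$ into $L^2((1+x^2)P_X)$. The minimizer in (3.3) is therefore

$$\psi_t=\Big(K^*K+\frac{\lambda}{(1+t)\log T}\Big)^{-1}K^*(e_tK\chi),$$

which is continuous in $t$. Put $\eta_t=e^{itX}K\chi(X)-K\psi_t(X)$ and $\theta(t)=\min\{1,2-2t/T\}$. We apply Lemma 3.1 with

$$\psi^z=i\int_0^T\theta(t)\,e^{itz}\,\overline{\psi_t}\,dt .$$

Integration by parts gives

$$i(X-z)\int_0^T\theta(t)e^{-it(X-z)}\,dt=1-\frac2T\int_{T/2}^Te^{-it(X-z)}\,dt .$$

The residual of $\psi^z$ is therefore $\rho=\rho_1+\rho_2$, where

$$\rho_1=K\chi(X)\,\frac2T\int_{T/2}^Te^{-it(X-z)}\,dt,\qquad\rho_2=i(X-z)\int_0^T\theta(t)e^{itz}\,\overline{\eta_t}\,dt .$$

Fix $v\in(0,1]$. We have $|K\chi|\le\sqrt2$ and $|X-z|^2\le C(1+X^2)(1+x^2)$, and $(1+x^2)e^{-|x|}$ is bounded. Plancherel's identity in the variable $x$ gives

$$\begin{aligned}
\int e^{-|x|}E|\rho_1|^2\,dx&\le CT^{-1}e^{-Tv},\\
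\int e^{-|x|}E|\rho_2|^2\,dx&\le C\int_0^T\|e_tK\chi-K\psi_t\|_X^2\,dt,\\
\int e^{-|x|}(1+x^2)\|\psi^z\|^2\,dx&\le C\int_0^Te^{-2tv}\|\psi_t\|^2\,dt .
\end{aligned}$$

Moreover,

$$\int_{1/T}^1\frac{e^{-Tv}}{Tv}\,dv\le\frac1T,\qquad\int_{1/T}^1\frac{dv}{v}=\log T,\qquad\int_0^1e^{-2tv}\,dv\le\frac2{1+t}.$$

The masses of $\widehat\mu_\chi$ and $\mu_\chi$ add up to at most $4+\Delta\le4\Gamma$. Lemmas 3.1 and 3.2, with $h=1/T$, now give (3.3).

Take $\chi=1$. Normalizing $\widehat\mu_1$ changes it by at most $|\langle\widehat S1,1\rangle-1|\le\lambda\Gamma$ in the distance $d$. Since $1\le\|e_t-K\psi\|_X+\sqrt2\|\psi\|$, the integrand in (3.3) is at least $\lambda/8$ for $t\le1$. The separate term $\lambda$ can thus be absorbed in the integral.

It remains to bound $E\Gamma^2$. The operators $\widetilde S$ and $\widehat M$ are averages of i.i.d. operators with Hilbert–Schmidt norms at most $2$ and $2|Y_{i3}|$, respectively. Taking the positive part is the Hilbert–Schmidt projection onto the convex cone of nonnegative operators, and this cone contains $S$. Consequently

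$$\Delta\le\|\widetilde S-S\|_{HS}+\|\widehat M-M\|_{HS},\qquad E\Delta^2\le8(1+\sigma^2)/n. \tag{3.4}$$

For $\lambda=n^{-1/2}$ this gives $E\Gamma^2\le C(1+\sigma^2)$, and (2.3) follows. $\square$

**Proof of Theorem 2.2.** We claim that $K\mathcal H$ is dense in $L^2((1+x^2)P_X)$. Let $g$ be orthogonal to it; we may assume that $g$ is real. The finite signed measure $\nu=(1+x^2)g\,P_X$ satisfies $\int\psi\,d(\nu K)=0$ for all $\psi\in\mathcal H$. Hence $\nu K=0$. The positive and negative parts of $\nu$ have the same mass and the same image under $K$, so (A2) forces $\nu=0$.

For fixed $T$ and $t$, the integrand in (3.3) therefore tends to zero with $\lambda$. Taking $\psi=0$ bounds it by $2(1+\sigma^2)\log T$. We use dominated convergence and then let $T\to\infty$. Since $E\Gamma^2$ is bounded, $E\,d(\widehat\mu_\chi,\mu_\chi)\to0$. By homogeneity this holds for every real $\chi\in\mathcal H$.

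The first assertion follows with $\chi=1$. The second follows from

$$\widehat f_{n,\chi}=\tfrac14(\widehat g_{\chi+1}-\widehat g_{\chi-1}),\qquad K\chi\cdot P_X=\tfrac14(\mu_{\chi+1}-\mu_{\chi-1}).$$

Finally, averages of centered, square integrable i.i.d. variables in a separable Hilbert space are almost surely $O((\log\log n/n)^{1/2})$; see [16, Chapter 8]. By (3.4), $\Gamma\to1$ almost surely for the second choice of $\lambda$. The same argument then applies to almost every sample path. $\square$

**Proof of Theorem 2.3.** The convex function $\Phi(s)=\log B(e^s)$ satisfies $\Phi(0)=0$ and $\Phi(s)\ge s$. Its slopes on $(0,\infty)$ are therefore at least one.

(i) Since $B(t)/t$ is nondecreasing on $[1,\infty)$, we have $\int_0^TB(t)^2(1+t)^{-1}dt\le2B(T)^2$. If $T_n\ge4$, apply Theorem 2.1 with $T=T_n$. Otherwise use $d\le2$.

(ii) We construct two latent distributions and one mechanism. The use of matching moments follows [10,24], and Chebyshev nodes were used for a similar purpose in [13].

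Let $n$ be large and put $T=T_n$. A supporting line of $\Phi$ at $\log T$ has slope $\gamma\ge1$ and gives

$$B(t)\ge B(T)(t/T)^\gamma\qquad(t>0). \tag{3.5}$$

In particular $2^\gamma\le B(2T)$, so that $\gamma=o(T)$. Put

$$p=\lceil\gamma\rceil+1,\qquad D=Np,\qquad w=\frac p{2eT}.$$

Then $w\to0$ as $n\to\infty$.

*The latent distributions.* Let $\Theta$ be uniform on $\{2\pi l/(2D+1):0\le l\le2D\}$, and let $P_\pm$ be the distribution of $\pm w\cos\Theta$. A trigonometric polynomial of degree at most $2D$ has the same mean over this grid as over the circle. Thus $P_+$ and $P_-$ both share the moments up to order $2D$ of the arcsine distribution on $[-w,w]$. Each has $D+1$ support points.

The support points of $P_-$ are $w$ times the cosines of odd multiples of $\pi/(2D+1)$. Since $2D+1\ge13$, the event $\pi/3\le\Theta\le2\pi/3$ has probability at least $1/12$. On this event $w\cos\Theta$ has distance at least $w/(2D+1)$ from the support of $P_-$. For $w\le1/3$, the test function $e^{-1}\min\{\operatorname{dist}(x,\operatorname{supp}P_-),(1-|x|)_+\}$ shows that

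$$d(P_+,P_-)\ge\frac{w}{12e(2D+1)}\ge\frac1{CNT}. \tag{3.6}$$

*The mechanism.* Let $\tau_j$ and $\ell_j$ denote the Chebyshev and Legendre polynomials, normalized to equal one at $1$. Both are bounded by one on $[-1,1]$. Define

$$a_j=\sup_{t>0}\frac{\min\{1,(etw/j)^j\}}{B(t)},\qquad s_0=1,\quad s_1=3w,\quad s_j=j^4a_j\quad(2\le j\le D).$$

Since $B(t)\ge t$, we have $a_j\le ew/j$. For $j\ge p$ the numerator is at most $(t/(2T))^\gamma$. Together with (3.5), this gives

$$s_j\le3D^3w\quad(1\le j\le D),\qquad s_j\le\frac{D^42^{-\gamma}}{B(T)}\quad(p\le j\le D). \tag{3.7}$$

We check that $\sum_{j=1}^Ds_j\to0$. If the slopes of $\Phi$ are bounded, then so is $D$, and (3.7) suffices. Otherwise $B(t)\ge ct^6$ for all $t$ and some $c>0$. Then $a_j\le c^{-1}(ew/j)^6$ for $j\ge6$, and the sum is $O(w)$.

We may thus assume that $\sum_{j=1}^Ds_j\le\frac12$. For $|x|\le w$, let $K(x,\cdot)$ have the density

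$$y\longmapsto\frac12\sum_{j=0}^Ds_j\,\tau_j(x/w)\,\ell_j(y),\qquad-1\le y\le1 .$$

This density is at least $\frac14$ and has mean $x$. Moreover, $K\ell_j(x)=s_j\tau_j(x/w)/(2j+1)$. For $|x|>w$, put $K(x,\cdot)=\delta_x$.

*Both models belong to the class.* Under either of $P_\pm$, the functions $\tau_j(x/w)$, $0\le j\le D$, form an orthogonal basis of $L^2$. Hence, almost surely,

$$e^{itX}=\sum_{j=0}^Dc_j\,\tau_j(X/w),\qquad c_0=Ee^{itX},\qquad c_j=2E[e^{itX}\tau_j(X/w)]\quad(j\ge1).$$

In the formula for $c_j$ we may subtract from $e^{itX}$ its Taylor polynomial of degree $j-1$. Thus

$$|c_j|\le2\min\{1,(tw)^j/j!\}\le2a_jB(t).$$

Extend $\ell_j$, $j\ge1$, continuously beyond $[-1,1]$ by multiples of $e^{-|y|}$. Since $\int_{-1}^1(\ell_j')^2=j(j+1)$, the extension has norm at most $Cj$ in $\mathcal H$. The function

$$\psi_t=c_0+\sum_{j=1}^D\frac{(2j+1)c_j}{s_j}\,\ell_j$$

satisfies $K\psi_t(X)=e^{itX}$ almost surely. Using $|c_1|\le2tw$, we obtain

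$$\|\psi_t\|\le1+Ct+C\sum_{j\ge2}j^{-2}B(t)\le L_0B(t)$$

with an absolute constant $L_0$. So $(P_\pm,K)\in\mathcal M(B,L)$.

*The observations are close in distribution.* The densities of $(Y_1,\dots,Y_N)$ on $[-1,1]^N$ are

$$q_\pm(y)=2^{-N}\sum_{0\le j_1,\dots,j_N\le D}E_\pm\Big[\prod_{l=1}^N\tau_{j_l}(X/w)\Big]\prod_{l=1}^Ns_{j_l}\ell_{j_l}(y_l).$$

Terms with $j_1+\dots+j_N\le2D$ are the same under both models. Consider any other term. Its largest index is at most $D$, so the second largest is at least $(D+1)/(N-1)\ge p$. The third largest is at least one. By (3.7), and since all $s_j\le1$,

$$\sup_y|q_+(y)-q_-(y)|\le3(D+1)^ND^{11}\,\frac{4^{-\gamma}w}{B(T)^2}\le\frac{C_N}{TB(T)^2}=\frac{C_N}{\sqrt n}.$$

The second inequality holds because $p\le\gamma+2$ and $4^{-\gamma}$ absorbs every fixed power of $\gamma$.

Since $q_-\ge4^{-N}$, the Kullback–Leibler divergence between the two samples is at most $n\int(q_+-q_-)^2/q_-\le C_N'$. Every test between them therefore has maximal error probability at least $\frac14e^{-C_N'}$ [22, Theorem 2.2]. Together with (3.6), this proves (ii). The mechanism is the same in both models, so knowing it does not help.

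(iii) Fix one of the pairs constructed for $N=3$. The distribution of $(Y_1,Y_2)$ involves only moments of $X$ up to order $2D$. It is the same in both models, although $P_+\ne P_-$. $\square$

**Proof of Corollary 2.1.** In this proof constants may depend on $I$ and $\sigma$, and in (ii) also on $k$ and $K$.

(i) Since $e^{-|y|}$ is the characteristic function of the Cauchy density, $\varrho(Q,Q')$ is the supremum of $\int\psi\,d(Q-Q')$ over real $\psi$ with $\|\psi\|\le1$. Put $\delta=n^{-1/4}$ and $R=\omega_n/\delta$. For all distributions $\mu,\nu$ on $I$,

$$W_1(\mu,\nu)\le\omega_n+R\,\varrho(\mu K,\nu K).$$

This is clear if $s=\varrho(\mu K,\nu K)\le\delta$. Otherwise apply the definition of $\omega_n$ to $\nu+(\delta/s)(\mu-\nu)$ and $\nu$. Mixtures of point masses at the endpoints of $I$ also show that $R\ge|I|/2$, because $\varrho\le2$.

Let $u$ be real and 1-Lipschitz on $I$, with $|u|\le1$. The expression $\int(u-K\psi)\,d(\mu-\nu)$ is affine in $(\mu,\nu)$. It is affine and weakly continuous in $\psi$ on the weakly compact real ball $\|\psi\|\le R$. The minimax theorem [8] gives

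$$\min_{\|\psi\|\le R}\ \sup_{\mu,\nu}\int(u-K\psi)\,d(\mu-\nu)=\sup_{\mu,\nu}\Big\{\int u\,d(\mu-\nu)-R\,\varrho(\mu K,\nu K)\Big\}\le\omega_n .$$

After adding a constant to the minimizer, we have $\sup_I|u-K\psi|\le\omega_n$ and $\|\psi\|\le CR$.

Apply this to the real and imaginary parts of $e_t/(1+t)$. Since $R^2/\sqrt n=\omega_n^2$, the right-hand side of (2.3) is at most $C(T^{-1}+\omega_n^2T^3\log T)$. Take $T=4+\omega_n^{-1/2}$.

(ii) Put $V(x)=\int\kappa_y\,K(x,dy)\in\mathcal H$, so that $K\psi(x)=\langle\psi,V(x)\rangle$. The map $g\mapsto\int\kappa_y\,g(y)\,\nu(dy)$ from $L^1(\nu)$ to $\mathcal H$ is bounded and injective. Thus $V$ inherits the differentiability and independence properties of $f$.

The divided differences $V[x_1],\dots,V[x_1,\dots,x_k]$ extend continuously to all of $I^k$. At each point they span the same space as the $k$ vectors $V^{(j)}(x)$, where $x$ runs through the distinct nodes and $j$ is less than the multiplicity of $x$. They are therefore linearly independent. By compactness, the inverse of their Gram matrix is bounded on $I^k$.

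Let the support of $P_X$ lie in $\{x_1,\dots,x_k\}$. Since $|e_t[x_1,\dots,x_j]|\le t^{j-1}$, there is $\psi_t$ with

$$\langle\psi_t,V[x_1,\dots,x_j]\rangle=e_t[x_1,\dots,x_j]\quad(1\le j\le k),\qquad\|\psi_t\|\le C(1+t)^{k-1}.$$

Newton's interpolation formula gives $K\psi_t(x_l)=e^{itx_l}$ for all $l$. The right-hand side of (2.3) is at most $C(T^{-1}+n^{-1/2}T^{2k-2})$. Take $T=4n^{1/(4k-2)}$.

(iii) Put $a=\min\{1/\sigma,1/10\}$. Then $|\varphi_\varepsilon|\ge\frac12$ on $[-a,a]$. For $T\ge4$ let $J=\lceil4T\rceil$, and let $g$ be the $(J+1)$-fold convolution of the uniform density on $[-a/(J+1),a/(J+1)]$. It is supported in $[-a,a]$, and $\|g^{(j)}\|_\infty\le((J+1)/a)^{J+1}$ for $j\le J$.

The entire function $F(x)=\int e^{isx}g(s)\,ds$ satisfies $|F(x)-1|\le e^{4a}-1<\frac12$ for complex $|x|\le4$. For $0\le t\le T$, the Taylor coefficients $\alpha_j$ of $e^{itx}/F(x)$ therefore obey $|\alpha_j|\le2e^{4T}4^{-j}$. Define

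$$\psi_t(y)=\int_{-a}^a\frac{e^{isy}}{\varphi_\varepsilon(s)}\sum_{j=0}^J\alpha_j\,i^jg^{(j)}(s)\,ds .$$

Integration by parts shows that $K\psi_t(x)=F(x)\sum_{j\le J}\alpha_jx^j$. Hence

$$\sup_{-1\le x\le1}|e^{itx}-K\psi_t(x)|\le e^{4T}4^{-J}\le e^{-T}.$$

By Plancherel's identity, $\|\psi_t\|\le e^{CT\log T}$. The right-hand side of (2.3) is thus at most $C(T^{-1}+n^{-1/2}e^{CT\log T})$. For large $n$, take $T=c\log n/\log\log n$ with a sufficiently small $c>0$. The remaining $n$ are covered by enlarging the constant. $\square$
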